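# The Best Graph for Federated Multi-Task Learning with Laplacian Regularization: An Optimal Matching Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated multi-task learning (FMTL) with Laplacian regularization couples the models of $N$ clients through a weighted graph. We ask how accurate its solution can be when the graph is arbitrary and may be chosen after seeing the data. The answer is governed by the cost of matching a random half of the true models to the other half. For every configuration of true models, we bound the best error below by the linear matching cost and above by the quadratic one. For strongly convex losses, a fixed amount of local data, and true models spread over a $D$-dimensional set, the bounds meet. The best mean squared error has order $1/N$ for $D=1$, $(\log N)/N$ for $D=2$, and $N^{-2/D}$ for $D\ge3$. The lower bound also covers nonconvex losses, virtual servers, Network Lasso and clustered learning. Up to constants, a learned graph can match any estimator at this additive price, and the price cannot be avoided. For smoothly varying tasks with $D\ge5$, the algorithm FedU with a constant step size is polynomially more accurate than the exact FMTL solution on every graph.

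**Index Terms.** Federated multi-task learning, Laplacian regularization, graph learning, optimal matching.

## I. Introduction

A client in federated learning (FL) often has too little data to train alone, yet differs too much from the other clients to share their model. Dinh, Vu, Tran, Dao and Zhang [1] address this by giving each client its own model and penalizing differences along the edges of a graph. They observe that suitable graphs, some containing a server with zero loss, recover FedAvg [2] and pFedMe [3]. They take the graph as given and propose FedU to approach the minimizer of the resulting objective.

If changing the graph turns one method into another, it is natural to ask how far this goes. *How close to the true models can the FMTL solution come, over all graphs?* Since graphs are often learned, the question must allow them to depend on the training data. There are then $\binom N2$ adjustable weights and only $Nd$ model coordinates, so one might expect the error to be almost removable.

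We show that a definite error remains. Tying together two clients with opposite sampling errors cancels those errors, at a cost set by the distance between their true models. On regular configurations, no graph does substantially better than this pairing suggests.

Our contributions are the following.

- We prove a lower bound by linear matching. It holds for each configuration of true models and all data-dependent graphs, without convexity (Theorem 1).
- We construct a graph that attains the quadratic matching cost with no logarithmic loss (Theorem 2). Together the two bounds give the exact rate in every dimension (Corollary 1).
- We determine when FMTL with a learned graph can reach the classical nonparametric rates (Corollary 2). We also show that constant-step FedU can beat every solution of the objective it was designed for (Theorem 3).

## II. Related Work

**Accuracy on a Given Graph.** Wang et al. [4] bound the generalization error of graph-regularized multi-task learning. Schnoor et al. [5] compute the large-dimensional test error for least squares on a fixed network. Nassif et al. [6] analyze the recursion that FedU performs with one local step, and show that its fixed point is within $O(\mu)$ of the minimizer for small step size $\mu$.

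**Limits of Laplacian Smoothing.** The closest statistical results concern scalar regression. Sadhanala et al. [7] prove that linear smoothers are suboptimal over total variation classes. Green et al. [8] prove that Laplacian smoothing on neighborhood graphs is minimax optimal over first-order Sobolev balls in dimension at most three, and nearly so in dimension four. Their upper bound is suboptimal from dimension five on. In these works the graph does not depend on the responses, so the estimator is linear. We treat vector-valued models and all graphs at once, and assume no linearity. Our lower bound is related in spirit to the suboptimality of least squares over rich classes [9].

**Learned Graphs.** Weights are estimated from data in [10], [11], [12]. They arise implicitly from the penalties of [13], [14] and the pairwise constraints of [15]. We know of no earlier determination of the accuracy available to this whole family.

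**Matching and Cable Networks.** We use the known rates of random matching [16], [17]. The stationarity equation of FMTL also describes a network of cables under tension, and Lemma 1 is a version of the duality for such networks in [18].

## III. Federated Multi-Task Learning: What a Graph Can Express

### A. Formulation

Let $N$ be even. Client $k$ has a random training loss $F_k:\mathbb R^d\to\mathbb R$ and a deterministic true model $\theta_k$, such as the minimizer of $\mathbb EF_k$. Write $W=(w_k)$, $\Theta=(\theta_k)$ and $F(W)=\sum_kF_k(w_k)$. A graph is a symmetric array $A=(a_{k\ell})$ of nonnegative weights, with Laplacian $L$ and $\mathcal L=L\otimes I_d$. Absorbing the regularization parameter into the weights, the objective of [1] is

$$
J_A(W)=F(W)+\frac12\sum_{k<\ell}a_{k\ell}\|w_k-w_\ell\|^2,\qquad \nabla J_A(W)=\nabla F(W)+\mathcal LW. \tag{1}
$$

We measure accuracy by $\operatorname{err}(W)=\frac1N\|W-\Theta\|^2$.

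**Assumption 1 (Smoothness).** Every $\nabla F_k$ is $\beta$-Lipschitz.

**Assumption 2 (Strong convexity).** Every $F_k$ is $\alpha$-strongly convex.

**Assumption 3 (Sampling noise).** The vectors $\xi_k=\nabla F_k(\theta_k)$ are independent and have mean zero. For some $\sigma,\nu>0$, they satisfy $\|\xi_k\|\le\sigma$ and $\mathbb E|\langle\omega,\xi_k\rangle|\ge\nu\sigma$ for every unit vector $\omega$.

The noise distributions may differ across clients. Under Assumption 2, let $W_A$ be the minimizer of (1) and put $\kappa=\beta/\alpha$. Bars denote averages over clients. The noise scale $s$ and the spread $r$ of the true models are given by

$$
s=\sigma/\beta,\qquad r^2=\frac1N\sum_k\|\theta_k-\bar\theta\|^2 .
$$

For a uniformly random set $I$ of $N/2$ clients, define the *matching costs*

$$
M_p=\Big(\mathbb E_I\min_{\pi}\frac1N\sum_{k\in I}\|\theta_k-\theta_{\pi(k)}\|^p\Big)^{1/p},\qquad p=1,2, \tag{2}
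$$

where $\pi$ ranges over bijections from $I$ to its complement. These costs depend only on $\Theta$.

### B. Balanced Models

Call $W$ *balanced* if

$$
\sum_k\langle\nabla F_k(w_k),\phi(w_k)-w_k\rangle\ge0\quad\text{for every 1-Lipschitz }\phi:\mathbb R^d\to\mathbb R^d. \tag{3}
$$

For convex losses, this says that applying a common nonexpansive map to all models cannot lower the total training loss.

**Lemma 1.** *(a) Add any finite number of server vertices with zero loss. Suppose that at every vertex*

$$
\nabla F_k(w_k)+\sum_\ell f_{k\ell}=0, \tag{4}
$$

*where $f_{k\ell}=-f_{\ell k}$, and $f_{k\ell}$ is a nonnegative multiple of $w_k-w_\ell$ whenever $w_k\ne w_\ell$. Then the client models are balanced.*

*(b) Under Assumptions 1 and 2, the balanced points form the closure of $\{W_A: A\text{ a graph}\}$.*

*Proof.* See Appendix B.

**Methods that are covered.** Equation (4) holds at every stationary point of (1), however $A$ was selected. It holds at stationary points of the pFedMe objective, of Network Lasso [13], and of objectives with smooth nondecreasing penalties on pairwise distances [14]. It also holds when clients are partitioned and each group uses a stationary point of its total loss, as in conventional and clustered FL.

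**Methods that are not covered.** Taking translations in (3) gives $\sum_k\nabla F_k(w_k)=0$. The adapted models of Per-FedAvg [19] can violate this. For two scalar quadratics with distinct minimizers and distinct curvatures $h_k<1/\mu$, their gradients $g_k$ are nonzero and satisfy $\sum_k(1-\mu h_k)g_k=0$. Hence $g_1+g_2\ne0$. Penalties with negative weights are also outside the lemma.

## IV. Federated Multi-Task Learning: Constructing the Graph

We seek models $U$ near $\Theta$ and a graph whose Laplacian term at $U$ cancels the centered noise $\zeta_k=\xi_k-\bar\xi$ exactly. Pairing is not enough, because two noise vectors are generally not opposite. Instead we attach blocks of clients to virtual servers, and use small cells of clients to relay the remaining imbalance between servers.

Algorithm 1 uses the true models, since its purpose is to show that a good graph exists. Corollary 2 gives a rule based on data alone. We take $\sigma=1$; the general case follows by scaling the weights. Put $q=\lceil400/\nu^2\rceil$. Appendix D specifies the blocks and jobs and proves that each step is possible.

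**Algorithm 1** (input: $\Theta$, $\xi$, and a tolerance $\tau>0$)

1. Order the clients along a short path. Cut it into *cells* of between $q$ and $2q-1$ clients, and join consecutive cells into *blocks*.
2. For each block $B$, place a server $z_B$ at the true model of its first client.
3. Find *jobs* $(B,B',f)$, each sending a vector $f$ with $\|f\|\le1$ from $B$ to $B'\ne B$, such that for every block
$$
(\text{total sent by }B)-(\text{total received by }B)=G_B:=\sum_{k\in B}\zeta_k. \tag{5}
$$
4. Give each job its own cell $Q\subset B$. With $\Delta=\|z_{B'}-z_B\|+\tau$, choose $t_k\in(0,1)$ such that
$$
\sum_{k\in Q}t_k\zeta_k=f-(z_{B'}-z_B)/\Delta. \tag{6}
$$
For $k\in Q$, set $\lambda_k=|Q|\Delta\,t_k(1-t_k)$ and
$$
u_k=(1-t_k)z_B+t_kz_{B'}-\lambda_k\zeta_k,\qquad b_{kB}=\frac{1-t_k}{\lambda_k},\qquad b_{kB'}=\frac{t_k}{\lambda_k}. \tag{7}
$$
5. For each remaining client $k\in B$, set $u_k=z_B-\tau\zeta_k$ and $b_{kB}=1/\tau$. All unspecified $b$'s are zero.
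6. Eliminate the servers: return $U$ and $a_{k\ell}=\sum_B b_{kB}b_{\ell B}\big/\sum_j b_{jB}$.

## V. Federated Multi-Task Learning: Accuracy

### A. Bounds for Every Configuration

**Lemma 2.** *Under Assumption 3, the output of Algorithm 1 satisfies $\zeta+\mathcal LU=0$ and $\mathbb E\operatorname{err}(U)\le C(M_2^2+\tau^2)$, where $C$ depends only on $d$ and $\nu$.*

*Proof.* See Appendix D.

**Theorem 1 (Lower bound, including nonconvex cases).** *Under Assumptions 1 and 3, let $W$ be any random point that is almost surely balanced. It may depend on the losses and on $\Theta$. Then*

$$
\mathbb E\operatorname{err}(W)\ge\nu^2\max\Big\{\frac1{64}\Big(\frac{s}{s+2r}\Big)^2M_1^2,\ \frac{s^2}N\Big\}. \tag{8}
$$

*Proof.* See Appendix C.

**Theorem 2 (Upper bound in strongly convex cases).** *Under Assumptions 1–3, with $C$ depending only on $d$ and $\nu$,*

$$
\mathbb E\inf_A\operatorname{err}(W_A)\le C\kappa^2\Big(M_2^2+\frac{s^2}N\Big). \tag{9}
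$$

*Proof.* See Appendix E.

The bounds agree whenever $M_1\asymp M_2$ and $s\gtrsim r$. Theorem 1 limits what the objective can express, so it remains in force even if the true models are known.

### B. The Exact Rate and Learned Graphs

In the *feature model*, $\theta_k=\vartheta(x_k)$. The features $x_k$ are independent and uniform on the cube $[0,1]^D$ or the flat torus $\mathbb T^D$, and $\vartheta$ is a fixed bi-Lipschitz map into $\mathbb R^d$. Assumptions 1–3 hold conditionally on the features, with fixed constants. This describes a growing population in which each client has a fixed amount of data. Implicit constants in the rest of this section are independent of $N$.

**Corollary 1 (Matching law).** *In the feature model,*

$$
\mathbb E\inf_A\operatorname{err}(W_A)\asymp m_N:=\begin{cases}1/N,&D=1,\\ (\log N)/N,&D=2,\\ N^{-2/D},&D\ge3.\end{cases} \tag{10}
$$

*The lower bound holds for all balanced points without Assumption 2.*

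**Corollary 2 (Learned graphs).** *(a) Under Assumptions 1–3, for every estimator $\widehat\Theta$ there is a graph $\widehat A$, chosen from $\widehat\Theta$, the training losses and $s$, such that*

$$
\mathbb E\operatorname{err}(W_{\widehat A})\le12\,\mathbb E\operatorname{err}(\widehat\Theta)+C\kappa^2(M_2^2+s^2/N).
$$

*(b) Consider the feature model on $\mathbb T^D$ with observed features, losses $F_k(w)=\frac12\|w-y_k\|^2$, and $\vartheta\in C^\gamma$ for an integer $\gamma\ge1$. FMTL with some learned graph attains the classical rate $N^{-2\gamma/(2\gamma+D)}$ of [20] if and only if $\gamma(D-2)\le D$.*

*Proof of both corollaries.* See Appendix E.

Thus learned graphs can exploit any finite smoothness when $D\le2$. They can fully exploit three derivatives only when $D\le3$, and two only when $D\le4$.

### C. Comparison with FedU

With all clients participating and one full-batch local step, FedU is

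$$
W^{(t+1)}=(I-\mu\mathcal L)\big(W^{(t)}-\mu\nabla F(W^{(t)})\big). \tag{11}
$$

The Laplacian acts on the locally updated models, so the fixed point need not be balanced. The analyses in [1], [6] treat its distance from $W_A$ as an error to be reduced. That distance can also be an advantage.

**Theorem 3 (FedU beats every exact solution).** *Consider the feature model on $\mathbb T^D$ with $\vartheta\in C^2$. There is a graph, depending only on the features and $\beta$, on which (11) with $\mu=1/\beta$ converges linearly to a point $W^{(\infty)}$ with*

$$
\mathbb E\operatorname{err}(W^{(\infty)})\lesssim N^{-4/(D+4)}.
$$

*For $D\ge5$, this is smaller than $\mathbb E\inf_A\operatorname{err}(W_A)$ by a factor of order at least $N^{2(D-4)/(D(D+4))}$.*

*Proof.* See Appendix F.

The upper bound here is a standard kernel smoothing calculation. The separation from every graph comes from Theorem 1.

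## VI. Conclusion

Optimal matching determines how accurate Laplacian-regularized FMTL can be as the number of clients grows. A learned graph can match any estimator up to the matching cost, and no balanced method avoids that cost. Constant-step FedU can avoid it for smooth tasks in dimension five and above.

Some limits remain. The bounds need not agree when $M_1\ll M_2$, and they do not determine the dependence on $s$ when $s\ll r$. The upper bound uses bounded, nondegenerate noise, and its constant depends on $d$. We do not claim that the rule in Corollary 2 is computationally efficient.

## References

[1] C. T. Dinh, T. T. Vu, N. H. Tran, M. N. Dao, H. Zhang, "A new look and convergence rate of federated multi-task learning with Laplacian regularization," arXiv:2102.07148.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

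[3] C. T. Dinh, N. H. Tran, T. D. Nguyen, "Personalized federated learning with Moreau envelopes," NeurIPS, 2020.

[4] W. Wang, J. Wang, M. Kolar, N. Srebro, "Distributed stochastic multi-task learning with graph regularization," arXiv:1802.03830.

[5] E. Schnoor, M. Tiomoko, A. Jung, "A large-dimensional analysis of least-squares federated learning via generalized total variation minimization," arXiv:2610.20075.

[6] R. Nassif, S. Vlaski, C. Richard, A. H. Sayed, "Learning over multitask graphs, Part I: Stability analysis," arXiv:1805.08535.

[7] V. Sadhanala, Y.-X. Wang, R. J. Tibshirani, "Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers," arXiv:1605.08400.

[8] A. Green, S. Balakrishnan, R. J. Tibshirani, "Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs," arXiv:2106.01529.

[9] L. Birgé, P. Massart, "Rates of convergence for minimum contrast estimators," Probab. Theory Related Fields 97, 1993.

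[10] S. Feldman, M. R. Gupta, B. A. Frigyik, "Revisiting Stein's paradox: Multi-task averaging," JMLR 15, 2014.

[11] V. Zantedeschi, A. Bellet, M. Tommasi, "Fully decentralized joint learning of personalized models and collaboration graphs," AISTATS, 2020.

[12] Z. Wan, S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989.

[13] D. Hallac, J. Leskovec, S. Boyd, "Network Lasso: Clustering and optimization in large graphs," KDD, 2015.

[14] Y. Huang et al., "Personalized cross-silo federated learning on non-IID data," AAAI, 2021.

[15] S. Erickson, M. Johansson, "Data-driven Laplacian-constrained personalized federated learning," arXiv:2505.07575.

[16] M. Ajtai, J. Komlós, G. Tusnády, "On optimal matchings," Combinatorica 4, 1984.

[17] M. Ledoux, "On optimal matching of Gaussian samples," Zap. Nauchn. Sem. POMI 457, 2017.

[18] G. Bouchitté, O. Mattei, G. W. Milton, P. Seppecher, "On the forces that cable webs under tension can support and how to design cable webs to channel stresses," Proc. R. Soc. A 475, 2019.

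[19] A. Fallah, A. Mokhtari, A. Ozdaglar, "Personalized federated learning: A meta-learning approach," arXiv:2002.07948.

[20] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," Ann. Statist. 10, 1982.

[21] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[22] R. K. Ahuja, T. L. Magnanti, J. B. Orlin, *Network Flows*, Prentice Hall, 1993.

[23] M. Sekanina, "On an ordering of the set of vertices of a connected graph," Publ. Fac. Sci. Univ. Brno 412, 1960.

## Appendix

### A. Technicalities

Let $\epsilon$ be a vector of independent uniform signs. Let $\chi$ be uniform among sign vectors with zero sum, so that it encodes the random half in (2). We use the standard symmetrization and contraction inequalities [21].

A *flow* on a finite family of points assigns a nonnegative amount to each ordered pair of distinct indices. Its *divergence* is outflow minus inflow. Its *cost* is the sum of amount times squared distance.

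**Lemma 3 (Short path).** *The clients can be ordered, using only $\Theta$, so that*
$$\Lambda:=\sum_{k<N}\|\theta_{k+1}-\theta_k\|^2\le48NM_2^2 .$$

*Proof.* Let $P$ be a nonempty proper subset of the clients, and fix $k\in P$ and $\ell\notin P$. The event $\chi_k\ne\chi_\ell$ has probability at least $1/2$. On this event, swapping the two signs preserves the law of $\chi$ and changes $\sum_{j\in P}\chi_j$. Hence that sum is nonzero with probability at least $1/4$.

Join true models at distance at most $t$, and let $n(t)$ be the number of components. Every component with nonzero sign sum is left by a matching edge longer than $t$, and each edge serves at most two components. The optimal matching therefore has at least $(n(t)-1)/8$ edges longer than $t$ in expectation. A minimum spanning tree has exactly $n(t)-1$ such edges. Integrating against $2t\,dt$ shows that its squared edge lengths sum to at most $8NM_2^2$.

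We convert the tree to a path as in [23]. In a depth-first tour, list even-depth vertices at their first visit and odd-depth vertices at their last. At each odd time the tour is at an odd-depth vertex, and either that vertex or the next one is listed. Consecutive listed vertices are thus at most three tour steps apart. Each tree edge is traversed twice, so Cauchy–Schwarz loses a factor of at most $6$. ∎

**Lemma 4 (Routing noise).** *Let $y_k\in[-1,1]$ be independent with mean zero. There is a flow on $\Theta$ with divergence $y_k-\bar y$, outflows at most $2$, and expected cost at most $2NM_2^2$.*

*Proof.* Let $Z=\{g\in[-1,1]^N:\sum_k g_k=0\}$. Since $N$ is even, its extreme points are the zero-sum sign vectors. For $g\in Z$, let $T(g)$ be the least cost of a flow with divergence $g$ and outflows at most $1$. Matchings are feasible at the extreme points. So $T$ is finite and convex on $Z$, and $\mathbb ET(\chi)\le NM_2^2$.

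Let $\Pi$ denote centering. Couple $\epsilon$ with $y$ so that $\mathbb E[\epsilon\mid y]=y$. By Jensen's inequality,
$$\mathbb ET(\Pi y/2)\le\mathbb ET(\Pi\epsilon/2).$$
On the right, exchangeability lets us replace $T$ by its average over coordinate permutations. That average is convex and equals $\mathbb ET(\chi)$ at every extreme point of $Z$. Hence $\mathbb ET(\Pi y/2)\le NM_2^2$. Doubling the optimal flow finishes the proof. ∎

**Lemma 5 (Thinning).** *Suppose that a flow has integer divergences $H_j$ and outflows at most $o_j$. For every integer $K\ge1$, there is an integer flow with the same divergences, outflows at most $\lceil|H_j|+o_j/K\rceil$, and at most $K$ times the cost.*

*Proof.* Discard cycles and decompose the flow into weighted simple paths. Those starting at $j$ have total weight $\max(H_j,0)$. Replace each path by $K$ paths, each with $1/K$ of its weight. The $i$-th keeps the two endpoints and the vertices whose position is congruent to $i$ modulo $K$.

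A new arc spans at most $K$ old arcs, so the cost grows by a factor of at most $K$. An interior vertex survives in exactly one of the $K$ paths, so the outflow at $j$ is at most $|H_j|+o_j/K$. Finally, a feasible minimum-cost flow problem with nonnegative costs, integer divergences and integer vertex capacities has an integer optimum [22]. ∎

### B. Proof of Lemma 1

(a) Put $v(w)=w-\phi(w)$. Then $\langle w-w',v(w)-v(w')\rangle\ge0$ for all $w,w'$. Summing (4) against $v(w_k)$ over all vertices gives

$$
\sum_k\langle\nabla F_k(w_k),v(w_k)\rangle=-\sum_{k<\ell}\langle f_{k\ell},v(w_k)-v(w_\ell)\rangle\le0 .
$$

Pairs with $w_k=w_\ell$ contribute zero on the right, and servers contribute zero on the left.

(b) Each $W_A$ is balanced by (a), and (3) is preserved under limits. Conversely, let $W$ be balanced and define

$$
\mathcal C_\tau=\{V:\|v_k-v_\ell\|^2\le\|w_k-w_\ell\|^2+\tau\text{ for all }k,\ell\}.
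$$

By Kirszbraun's extension theorem, each $V\in\mathcal C_0$ has the form $v_k=\phi(w_k)$ with $\phi$ 1-Lipschitz. So (3) and strong convexity make $W$ the unique minimizer of $F$ on $\mathcal C_0$.

For $\tau>0$, Slater's condition holds at $V=0$. The minimizer of $F$ on $\mathcal C_\tau$ is therefore some $W_A$, with weights twice the Lagrange multipliers. These minimizers have loss at most $F(W)$, so they are bounded. As $\tau\downarrow0$, each limit point lies in $\mathcal C_0$ and hence equals $W$. ∎

### C. The Lower Bound (Proof of Theorem 1)

For $y\in\mathbb R^N$, define the seminorm

$$
\|y\|_*=\sup\Big\{\sum_ky_k\psi(\theta_k):\ \psi:\mathbb R^d\to\mathbb R\text{ is 1-Lipschitz},\ \sum_k\psi(\theta_k)=0\Big\}.
$$

Kantorovich–Rubinstein duality gives $\mathbb E\|\chi\|_*=NM_1$. One can generate $\chi$ by pairing the clients at random and giving each pair independent, opposite signs. Separating the first and second members of the pairs, the triangle and contraction inequalities give $\mathbb E\|\chi\|_*\le2\,\mathbb E\|\epsilon\|_*$.

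Fix a unit vector $\omega$ and let $y_k=\langle\omega,\xi_k\rangle$. Symmetrization, Jensen's inequality and contraction yield

$$
\mathbb E\|y\|_*\ge\tfrac12\mathbb E\|(\epsilon_k|y_k|)_k\|_*\ge\tfrac12\nu\sigma\,\mathbb E\|\epsilon\|_*\ge\tfrac14\nu\sigma NM_1. \tag{12}
$$

Now fix the data and a balanced $W$, and put $\delta=\sqrt{\operatorname{err}(W)}$. For an admissible $\psi$, take $\phi(w)=\bar\theta-\psi(w)\omega$ in (3). Let $v(w)=w-\phi(w)$, applied to each client's model. The map $v$ is 2-Lipschitz. Also $\|v(\Theta)\|\le2r\sqrt N$, because the numbers $\psi(\theta_k)$ have mean zero and variance at most $r^2$. Therefore

$$
\begin{aligned}
0&\ge\langle\nabla F(W),v(W)\rangle\\
&=\langle\xi,v(\Theta)\rangle+\langle\xi,v(W)-v(\Theta)\rangle+\langle\nabla F(W)-\xi,v(W)\rangle\\
&\ge\langle\xi,v(\Theta)\rangle-2N\sigma\delta-2N\beta\delta(r+\delta).
\end{aligned}
$$

If $\delta\le r$, this gives $\langle\xi,v(\Theta)\rangle\le2N\delta(\sigma+2\beta r)$. If $\delta>r$, the same bound follows from $\langle\xi,v(\Theta)\rangle\le2N\sigma r$. Taking the supremum over $\psi$,

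$$
\sum_k\langle\xi_k,\theta_k-\bar\theta\rangle+\|y\|_*\le2N\delta(\sigma+2\beta r).
$$

The first sum has mean zero. By (12),
$$\mathbb E\delta\ge\frac{\nu sM_1}{8(s+2r)},$$
and Jensen's inequality gives the first term of (8).

For the second term, $\sum_k\nabla F_k(w_k)=0$ implies $\|\bar\xi\|\le\beta\delta$. Independence gives $\mathbb E\|\bar\xi\|^2\ge\nu^2\sigma^2/N$. ∎

### D. Analysis of Algorithm 1 (Proof of Lemma 2)

Here $\sigma=1$, so $\|\zeta_k\|\le2$. The constants $C,c>0$ depend only on $d$ and $\nu$. Use the order of Lemma 3 and fix the cells deterministically.

**Step 1: Strong cells.** Call a cell $Q$ *strong* if $\sum_{k\in Q}\langle\omega,\xi_k\rangle_+\ge3$ for every unit vector $\omega$. Each summand has mean at least $\nu/2$. Symmetrization and contraction give

$$
\mathbb E\sup_{\|\omega\|\le1}\sum_{k\in Q}\big(\mathbb E\langle\omega,\xi_k\rangle_+-\langle\omega,\xi_k\rangle_+\big)\le2\,\mathbb E\Big\|\sum_{k\in Q}\epsilon_k\xi_k\Big\|\le2\sqrt{|Q|}.
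$$

The supremum is nonnegative, and $\nu|Q|/2-8\sqrt{|Q|}\ge3$ because $|Q|\ge q$. By Markov's inequality, each cell is strong with probability at least $3/4$. These events are independent.

**Step 2: Blocks.** Call an interval of $n$ consecutive cells *good* if

- $n\ge24d$,
- at least $n/2$ of its cells are strong, and
- the sum of its vectors $\xi_k$ has norm at most $n/(8d)$.

Otherwise call it *bad*. By Hoeffding's inequality, a given interval of $n$ cells is bad with probability at most $Ce^{-cn}$.

The *exceptional case* is that $N<q$, or the full interval is bad, or $\|\bar\xi\|>1/(16dq)$. It has probability at most $Ce^{-cN}$. In this case use one block and no jobs. Then (5) holds because $\sum_k\zeta_k=0$.

Otherwise, repeatedly take as a block the shortest good interval starting at the first uncovered cell. If a remainder is left, it is bad. Merge it with the preceding blocks, one at a time, until it becomes good. This must happen, since the full interval is good.

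A greedily chosen block becomes bad when its last cell is removed. A merged block is the union of a greedily chosen block and a bad interval. So every block of $n$ cells contains a bad interval of at least $(n-1)/2$ cells.

Let $B(k)$ be the block of client $k$. By a union bound over nearby intervals, the probability that the case is not exceptional and $B(k)$ has $n$ cells is at most $Cn^2e^{-cn}$. Including the exceptional case, we obtain $\mathbb E|B(k)|^2\le C$ for every $k$.

Number the blocks in order and put

$$
S=\sum_k\|\theta_k-z_{B(k)}\|^2+\sum_j\|z_{B_{j+1}}-z_{B_j}\|^2 .
$$

Cauchy–Schwarz gives $S\le2\sum_{k<N}|B(k)|^2\|\theta_{k+1}-\theta_k\|^2$. By Lemma 3,

$$
\mathbb ES\le C\Lambda\le CNM_2^2. \tag{13}
$$

**Step 3: Jobs.** Fix a coordinate $i$, with basis vector $\mathbf e_i$. Lemma 4 gives a flow with divergence $\zeta_k^i$, outflows at most $2$, and hence inflows at most $4$. Its cost $T_i$ satisfies $\mathbb ET_i\le2NM_2^2$.

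Outside the exceptional case, move each endpoint to the server of its block and discard loops. The new flow has divergence $G_B^i$, outflow at most $2|B|$, and cost at most $3T_i+18S$.

Let $P_j=\sum_{l\le j}G^i_{B_l}$ and $\rho_j=\lceil P_j\rceil-P_j\in[0,1)$. Both vanish at $j=0$ and at the last block. Add the amount $\rho_j$ from $B_j$ to $B_{j+1}$. The divergences become integers:

$$
H_j=\lceil P_j\rceil-\lceil P_{j-1}\rceil,\qquad |H_j|\le|G^i_{B_j}|+1 .
$$

The outflows are now at most $3|B_j|$, and the cost is at most $3T_i+19S$.

Apply Lemma 5 with $K=48dq$. Turn each unit of the resulting flow into a job carrying $\mathbf e_i$. Add the jobs $(B_j,B_{j+1},-\rho_j\mathbf e_i)$, which undo the rounding. Doing this for all $d$ coordinates gives (5), and

$$
\sum_{\text{jobs}}\|z_{B'}-z_B\|^2\le C\Big(S+\sum_iT_i\Big). \tag{14}
$$

Suppose that $B$ has $n$ cells. Then $|B|\le2qn$ and
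$$|G_B^i|\le\frac n{8d}+|B|\,\|\bar\xi\|\le\frac n{4d}.$$
For each coordinate, the number of jobs leaving $B$ is at most

$$
|G_B^i|+\frac{3|B|}K+3\le\frac n{4d}+\frac n{8d}+\frac n{8d}=\frac n{2d}.
$$

So at most $n/2$ jobs leave $B$ in total, and each can be given its own strong cell.

**Step 4: Exact cancellation.** For a strong cell $Q$, the convex set $\{\sum_{k\in Q}t_k\zeta_k:t\in[0,1]^Q\}$ has support function

$$
\sum_{k\in Q}\langle\omega,\zeta_k\rangle_+\ge3-2q\|\bar\xi\|\ge2\qquad(\|\omega\|=1).
$$

It therefore contains the ball of radius $2$. The right side of (6) has norm less than $2$, so it is an interior point. The interior of this set is the image of the open cube, so (6) has a solution with every $t_k\in(0,1)$.

Put $p_{kB}=b_{kB}(z_B-u_k)$. For a client serving the job $(B,B',f)$, (7) gives

$$
p_{kB'}=t_k\zeta_k+\frac{z_{B'}-z_B}{|Q|\Delta},\qquad p_{kB}=\zeta_k-p_{kB'}.
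$$

By (6), $\sum_{k\in Q}p_{kB'}=f$. Every other client $k\in B$ has $p_{kB}=\zeta_k$. Consequently $\sum_Bp_{kB}=\zeta_k$ for each client, and (5) gives $\sum_kp_{kB}=0$ for each server.

The last identity says that $z_B$ is the mean of the $u_k$ with weights $b_{kB}$. Hence

$$
\sum_\ell a_{k\ell}(u_k-u_\ell)=\sum_Bb_{kB}(u_k-z_B)=-\zeta_k .
$$

**Step 5: Displacement.** A client serving a job has $\|u_k-z_B\|\le\Delta+2\lambda_k\le(1+q)\Delta$. Any other client has $\|u_k-z_B\|\le2\tau$. Each job uses fewer than $2q$ clients, so (14) gives

$$
\|U-\Theta\|^2\le C\Big(S+\sum_iT_i+N\tau^2\Big).
$$

Taking expectations and using (13) completes the proof. ∎

### E. Proofs of Theorem 2 and the Corollaries

*Theorem 2.* For the output of Algorithm 1, the $k$-th component of $\nabla J_A(U)$ is $\nabla F_k(u_k)-\xi_k+\bar\xi$. Since $J_A$ is $\alpha$-strongly convex,

$$
\|W_A-\Theta\|\le\|U-\Theta\|+\frac{\|\nabla J_A(U)\|}\alpha\le(1+\kappa)\|U-\Theta\|+\frac{\sqrt N\|\bar\xi\|}\alpha .
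$$

Square this, apply Lemma 2 and $\mathbb E\|\bar\xi\|^2\le\sigma^2/N$, and let $\tau\downarrow0$. Because $W_A$ is continuous in $A$, the infimum is unchanged on restricting to positive rational weights. It is therefore measurable, and requiring a connected graph costs nothing. ∎

*Corollary 1.* We use the following known result [16], [17]. For the empirical measures of two independent uniform samples of size $n\ge2$ in $[0,1]^D$, the Wasserstein distances satisfy

$$
(\mathbb E\mathsf W_1)^2\asymp\mathbb E\mathsf W_2^2\asymp m_n .
$$

The same holds on $\mathbb T^D$. The quotient map from the cube to the torus and the coordinatewise fold $x\mapsto2\operatorname{dist}(x,\mathbb Z)$ in the other direction are both Lipschitz and preserve uniform measure.

A random bisection of the features consists of two independent samples of size $N/2$. Since $\vartheta$ is bi-Lipschitz, $(\mathbb EM_1)^2\asymp\mathbb EM_2^2\asymp m_N$. Also $r$ is bounded and $1/N\lesssim m_N$. Apply Theorems 1 and 2 conditionally on the features, and average. ∎

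*Corollary 2.* (a) Enumerate the graphs with rational weights, and let $\widehat A$ be the first one with
$$\|W_{\widehat A}-\widehat\Theta\|\le\inf_A\|W_A-\widehat\Theta\|+s.$$
The triangle inequality gives

$$
\|W_{\widehat A}-\Theta\|\le2\|\widehat\Theta-\Theta\|+\inf_A\|W_A-\Theta\|+s .
$$

Square this and use Theorem 2.

(b) Let $\widehat\Theta$ be the least-squares fit of the $y_k$ by trigonometric polynomials of degree at most $n$ in each feature. By Jackson's theorem, such polynomials approximate $\vartheta$ uniformly within $O(n^{-\gamma})$. The fit is an orthogonal projection of rank at most $(2n+1)^D$ in each coordinate, so

$$
\mathbb E\operatorname{err}(\widehat\Theta)\lesssim n^{-2\gamma}+n^D/N .
$$

Take $n\asymp N^{1/(2\gamma+D)}$. By part (a) and Corollary 1, the stated rate is attainable exactly when $m_N\lesssim N^{-2\gamma/(2\gamma+D)}$. This always holds for $D\le2$. For $D\ge3$ it is equivalent to $\gamma(D-2)\le D$. ∎

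### F. Accuracy of FedU (Proof of Theorem 3)

It suffices to consider large $N$. Put $h=N^{-1/(D+4)}$ and define, on the torus,

$$
\mathsf K(x)=\prod_{i=1}^D\frac1h\Big(1-\frac{|x^i|}h\Big)_+,\qquad a_{k\ell}=\frac\beta N\,\mathsf K(x_k-x_\ell).
$$

The kernel $\mathsf K$ is an even probability density, is bounded by $h^{-D}$, and has nonnegative Fourier coefficients. The matrix $[\mathsf K(x_k-x_\ell)/N]$, including its diagonal, is therefore positive semidefinite. So $\|L\|/\beta$ is at most its largest row sum.

By Bernstein's inequality, all row sums are at most $2$ except with probability $Ne^{-cNh^D}$. On that exceptional event use the empty graph. Its limit has error at most $\kappa^2s^2$, so the event contributes negligibly.

Otherwise $P=I-L/\beta$ has norm at most $1$. The map (11) is then a contraction with factor $1-1/\kappa$, and its fixed point satisfies

$$
\|W^{(\infty)}-\Theta\|\le\kappa\,\big\|(P\otimes I_d)(\Theta-\xi/\beta)-\Theta\big\| .
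$$

Given the features, the square of the last norm has expectation at most $\|\mathcal L\Theta/\beta\|^2+s^2\|P\|_F^2$. We bound the expectation of this nonnegative quantity over all features.

Conditionally on $x_k$, the $k$-th component of $\mathcal L\Theta/\beta$ is a sum of independent terms. Its mean is $O(h^2)$, by Taylor's formula and the evenness of $\mathsf K$. Its variance is $O(h^2/(Nh^D))$. The entry $P_{kk}$ has mean $1/N$ and variance at most $1/(Nh^D)$, and $\sum_{\ell\ne k}\mathbb EP_{k\ell}^2\le1/(Nh^D)$. Hence

$$
\mathbb E\operatorname{err}(W^{(\infty)})\lesssim h^4+\frac1{Nh^D}\asymp N^{-4/(D+4)} .
$$

The comparison follows from Corollary 1, since $\frac4{D+4}-\frac2D=\frac{2(D-4)}{D(D+4)}$. ∎
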